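# CHOOSING THE WEIGHT OF THE WEIGHTED CROSS-VALIDATION BANDWIDTH SELECTOR BY CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted least-squares cross-validation bandwidth depends on a weight $\gamma$. We study the choice of $\gamma$, in a fixed interval $[\gamma_0,1]$, by a second layer of leave-one-out cross-validation. The kernel is a smooth, rapidly decreasing symmetric density with $\int K^2<2K(0)$. The target density is bounded and its second differences obey a power law, which allows jumps and kinks. We prove that the selected weight and the deterministic weight of least risk have asymptotically equivalent distances from one. When the density has a square integrable second derivative, or its dominant singularities lie where it vanishes, we also find the exact leading change in risk. For the Gaussian kernel and every density with a square integrable second derivative, the gain over ordinary cross-validation is asymptotically more than 2.72 times that of the best deterministic weight. For some rough beta densities it is negative.

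**Keywords:** Kernel density estimation; bandwidth selection; nested cross-validation; over-penalisation.

**AMS Subject Classification (2010):** 62G07, 62G20.

## 1. Introduction

Given an independent sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, consider the kernel estimator
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
where $K$ is symmetric and $\phi_h=\phi(\cdot/h)/h$. Write $\langle\phi,\psi\rangle=\int\phi\psi$, $R(\phi)=\langle\phi,\phi\rangle$ and $\mathrm{ISE}(h)=R(f_{n,h}-f)$. Let $h_{\rm MISE}$ minimise $\mathrm{MISE}(h)=\mathrm E\,\mathrm{ISE}(h)$. Tenreiro (2015), who traces a similar idea to Hart (1985), introduced the bandwidth $\hat h_\gamma$ that minimises
$$\mathrm{CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),\qquad L=(1-n^{-1})K*K-2K.$$
The value $\gamma=1$ gives the selector of Rudemo (1982) and Bowman (1984), and smaller values guard against undersmoothing.

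Tenreiro chooses $\gamma$ by a plug-in formula, which involves $R(f'')$, pilot bandwidths and a normal reference density. Cross-validation is valued largely because it needs none of these. It is therefore natural to ask whether it can choose its own weight.

Let $f_{-i,h}$ and $\hat h_{\gamma,-i}$ be computed without $X_i$, and put
$$\mathrm{DCV}(\gamma)=\frac1n\sum_{i=1}^n\ell_i(\hat h_{\gamma,-i}),\qquad \ell_i(h)=R(f_{-i,h})-2f_{-i,h}(X_i).$$
Fix $\gamma_0\in(0,1)$, and let $\hat\gamma$ minimise DCV over $[\gamma_0,1]$. The benchmark is the deterministic weight $\gamma^*\in[\gamma_0,1]$ that minimises the risk of the whole procedure,
$$\mathcal R_n(\gamma)=\mathrm E\,\mathrm{ISE}(\hat h_\gamma).$$
We use the same notation for a random weight, which is then inside the expectation.

One might expect $\hat\gamma$ to be too noisy to be of use. For smooth densities Tenreiro's weight differs from one by an amount of order $n^{-1/5}$, while cross-validation determines a bandwidth only with relative error $n^{-1/10}$ (Hall and Marron, 1987). Nevertheless, under assumptions (K) and (D.1) below, which allow jumps and kinks, we prove that
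$$\frac{1-\hat\gamma}{1-\gamma^*}\xrightarrow{p}1,\qquad 1-\gamma^*\sim c_KR(f)h_{\rm MISE},$$
where $c_K>0$ depends on the kernel alone. The reason is that the noisy leading part of DCV is exactly stationary at $\gamma=1$. The minimiser is located by the next term, which is nearly deterministic.

Under the further assumption (D.2) we find the leading term of $\mathcal R_n(1)-\mathcal R_n(\hat\gamma)$. The small fluctuations of $\hat\gamma$ matter as much as its mean. For the Gaussian kernel and $f''\in L^2$ they always help, so that $\hat\gamma$ eventually has smaller risk than the oracle weight it estimates.

Nested cross-validation goes back to M. Stone (1974), and Taylor expansion of leave-one-out fits is the method of M. Stone (1977). Bates et al. (2024) use nesting to obtain confidence intervals. The second term in our expansion of DCV is a density analogue of the excess optimism of Tibshirani and Rosset (2019), who express that quantity by implicit differentiation in Gaussian models; see also Cauchois et al. (2021). Here we need its derivative in $\gamma$ and the fluctuations of that derivative.

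Taking $\gamma<1$ is a form of over-penalisation. Arlot (2019) discusses the problem of choosing its amount, and Saumard and Navarro (2021) derive an amount from concentration bounds. The oracle inequalities of Lerasle et al. (2016) and Lacour et al. (2017) cover penalised bandwidth selection, but do not rank weights that tend to one. We know of no earlier proof that a cross-validated amount of over-penalisation is equivalent to the risk-optimal amount.

Section 2 describes $\gamma^*$, Section 3 contains the results on $\hat\gamma$, and Section 4 evaluates the constants for the Gaussian kernel. Section 5 contains the proofs.

## 2. The risk-optimal weight

Put $\Delta_tf(x)=f(x+t)-2f(x)+f(x-t)$. We make the following assumptions.

**(K)** $K$ is a symmetric probability density in the Schwartz class, and $R(K)<2K(0)$.

**(D.1)** $f$ is bounded and, for some $\alpha\in(0,4]$, the finite limits
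$$S_j(u,v)=\lim_{t\downarrow0}t^{-\alpha}\int(\Delta_{ut}f)(\Delta_{vt}f)f^j,\qquad j=0,1,$$
exist for all $u,v>0$, with $S_0(1,1)>0$.

Every density with a weak derivative $f''\in L^2$ satisfies (D.1) with $\alpha=4$. The assumption also holds if $f$ differs from a function with square integrable second derivative by finitely many smoothly cut-off singular terms $c_\pm|x-x_0|^\nu$, $0\le\nu<3/2$. Here $c_\pm$ are the coefficients on the two sides of $x_0$. The substitution $x=x_0+ty$ gives $\alpha=2\nu+1$ for the smallest exponent $\nu$. Thus jumps give $\alpha=1$ and kinks give $\alpha=3$.

For large $n$, almost surely, $\mathrm{CV}_\gamma$ attains its minimum for every $\gamma\in[\gamma_0,1]$. Indeed, it tends to $+\infty$ at zero and to zero from below at infinity. We take the largest minimiser. For $\gamma^*$ it suffices to attain $\inf_\gamma\mathcal R_n(\gamma)$ to within $n^{-2}$.

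Write $\dot\phi(x)=\frac{d}{dx}\{x\phi(x)\}$, and let $K^{[j]}$ be the result of applying this operation $j$ times to $K$. Set $N=K*K$, $G=2K-N$ and
$$p_j=\langle\dot G,K^{[j]}\rangle,\qquad q_j=\langle\dot K*\dot G,K^{[j]}\rangle,\qquad c_K=\frac{4p_1}{R(K)^2}.$$
If $\kappa$ is the Fourier transform of $K$, then $p_1=\pi^{-1}\int(1-\kappa)(\omega\kappa')^2d\omega>0$. Finally, put
$$g_n=\frac{\alpha}{2(\alpha+1)^2}\{c_KR(f)h_{\rm MISE}\}^2\,\mathrm{MISE}(h_{\rm MISE}).$$

**Theorem 1.** *Assume (K) and (D.1). If the deterministic weights $\gamma=\gamma_n\le1$ satisfy $1-\gamma=(x+o(1))c_KR(f)h_{\rm MISE}$ for some $x\ge0$, then*
$$\mathcal R_n(1)-\mathcal R_n(\gamma)=(2x-x^2+o(1))g_n.$$
*Moreover,*
$$1-\gamma^*\sim c_KR(f)h_{\rm MISE},\qquad \mathcal R_n(1)-\mathcal R_n(\gamma^*)\sim g_n.$$

The smoothness of $f$ thus affects the optimal weight only through $h_{\rm MISE}$, which has order $n^{-1/(\alpha+1)}$.

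## 3. The cross-validated weight

We take $\hat\gamma$ to be any measurable minimiser of DCV, and set $\hat\gamma=1$ if none exists. The latter event has probability smaller than every power of $1/n$.

**Theorem 2.** *Under (K) and (D.1),*
$$\frac{1-\hat\gamma}{1-\gamma^*}\xrightarrow{p}1\qquad\text{and}\qquad\mathcal R_n(\hat\gamma)-\mathcal R_n(\gamma^*)=O(g_n).$$

In particular, with probability tending to one, the outer cross-validation rejects the ordinary weight $\gamma=1$. To identify the constant in the second statement we use one more assumption.

**(D.2)** Either $f''\in L^2$, or $S_1(1,1)=0$.

The second alternative holds in the examples of Section 2 when $f$ is continuous and vanishes at its dominant singularities. This includes the $\mathrm{Beta}(1+\nu,1+\nu)$ densities with $0<\nu<3/2$.

**Theorem 3.** *Under (K), (D.1) and (D.2),*
$$\mathcal R_n(1)-\mathcal R_n(\hat\gamma)=(\Theta+o(1))g_n,$$
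*where, with $\sigma=\alpha+1$ and $\tau=\int f^3/R(f)^2$,*
$$\Theta=1+\frac{2\alpha}{\sigma}-\frac{4p_2}{\sigma p_1}+\frac{2p_3}{\sigma^2p_1}+\frac{2R(K)}{p_1^2}\Big(q_1-\frac{q_2}{\sigma}\Big)\tau. \tag{1}$$

The $n$ refits required by DCV can be avoided. For an even function $\phi$, define the following functions of $h$:
$$\phi_{(i)}=\frac1{n-1}\sum_{j\ne i}\phi_h(X_i-X_j),\qquad U_\phi=\frac1n\sum_i\phi_{(i)},$$
$$Q=\frac{nh}{R(K)}U_{\dot G},\qquad A=h\sum_i(\dot K_{(i)}-U_{\dot K})(\dot G_{(i)}-U_{\dot G}).$$
From now on, a prime on a function of the bandwidth denotes differentiation in $\log h$. Let $1/\check\gamma$ be the point of $[1,1/\gamma_0]$ nearest to
$$1-\frac{4h}{R(K)^2}\Big(\frac A{Q'}\Big)'\quad\text{evaluated at }h=\hat h_1,$$
with $\check\gamma=1$ if $Q'(\hat h_1)=0$. Once $\hat h_1$ is known, this takes $O(n^2)$ kernel evaluations.

**Theorem 4.** *Theorems 2 and 3 hold, under their respective assumptions, with $\check\gamma$ in place of $\hat\gamma$.*

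## 4. The Gaussian kernel

Let $\kappa=e^{-y/2}$ with $y=\omega^2$. The Fourier transforms of $K^{[1]},K^{[2]},K^{[3]}$ and $\dot G$ are
$$y\kappa,\qquad(y^2-2y)\kappa,\qquad(y^3-6y^2+4y)\kappa,\qquad2y(\kappa-\kappa^2).$$
We use Parseval's identity and $\int y^j\kappa^kd\omega=\sqrt{2\pi}\,(2j-1)!!\,k^{-j-1/2}$. In units of $(2\pi)^{-1/2}$, we get $R(K)=2^{-1/2}$ and
$$\begin{aligned}
p_1&=6(2^{-5/2}-3^{-5/2})\approx0.67576,\\
p_2&=30(2^{-7/2}-3^{-7/2})-2p_1\approx0.65863,\\
p_3&=210(2^{-9/2}-3^{-9/2})-6p_2-8p_1\approx-1.57392,\\
q_1&=30(3^{-7/2}-4^{-7/2})\approx0.40713,\\
q_2&=210(3^{-9/2}-4^{-9/2})-2q_1\approx0.27243.
\end{aligned}$$
Hence $c_K\approx13.551$ and, with rounded coefficients,
$$\Theta=3-\frac{5.8986}{\sigma}-\frac{4.6582}{\sigma^2}+\Big(1.2608-\frac{0.8437}{\sigma}\Big)\tau.$$
This increases in $\sigma$ and $\tau$, and $\tau\ge1$ by the Cauchy–Schwarz inequality.

| Density | $\alpha$ | $\tau$ | $\Theta$ |
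|---|---|---|---|
| Normal | 4 | $2/\sqrt3$ | 2.895 |
| Beta$(2,2)$ | 3 | $15/14$ | 2.359 |
| Beta$(3/2,3/2)$ | 2 | $27\pi^2/256$ | 1.536 |
| Beta$(1+\nu,1+\nu)$, limits as $\nu\downarrow0$ | 1 | 1 | −0.275 |

Table 1. *Limiting ratio of the gain of $\hat\gamma$ to the gain of $\gamma^*$, for the Gaussian kernel.*

**Corollary 1.** *Let $K$ be the standard Gaussian density.*

*a) For every density with $f''\in L^2$,*
$$\lim_{n\to\infty}\frac{\mathcal R_n(1)-\mathcal R_n(\hat\gamma)}{\mathcal R_n(1)-\mathcal R_n(\gamma^*)}>2.72.$$

*b) Under (D.1) and (D.2) with $\alpha\ge2$, this limit exceeds $1.49$.*

*c) For the $\mathrm{Beta}(1+\nu,1+\nu)$ density with $\nu>0$ small enough, it is negative.*

So accurate estimation of the optimal weight does not by itself decide whether the risk improves.

For smooth $f$, the ideal weight $\tilde\gamma$ of Tenreiro (2015) satisfies
$$1-\tilde\gamma\sim\frac{7R(\dot G)}{5R(K)^2}R(f)h_{\rm MISE}.$$
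For the Gaussian kernel this is $x\approx0.496$ in Theorem 1, so $\tilde\gamma$ gains about $0.75g_n$.

All these gains have relative order $h_{\rm MISE}^2$. The comparisons are with deterministic weights: for smooth densities, other kinds of selector already improve on cross-validation at relative order $h_{\rm MISE}$ (Hall and Johnstone, 1992). The results are asymptotic, and we make no claim about small samples.

## 5. Proofs

Throughout, (K) and (D.1) hold and $n$ is large. Write
$$r=R(K),\quad b=h_{\rm MISE},\quad d=c_KR(f),\quad\lambda=1/\gamma,\quad h=be^s.$$
Functions of $h$ are also regarded as functions of $s$. Let $|\cdot|_*$ be the $C^3$ norm on $I=[-1,1-\log\gamma_0]$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. The empirical and true distributions are $P_n$ and $P$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

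Let $\mathcal S$ be the class of even Schwartz functions, and $\mathcal S_0$ the subclass with integral zero. Put $m_\phi=\phi_h*f$ and $\mu_2(\phi)=\int x^2\phi$. If $\phi\in\mathcal S$, then $\dot\phi\in\mathcal S_0$ and $\partial_s\phi_h=-(\dot\phi)_h$. Derivatives of the statistics below are therefore combinations of statistics of the same kind.

On a unit interval, $\sup|g|\le\int(|g|+|g'|)$. Hence our pointwise moment bounds extend to suprema over such intervals and to the norm $|\cdot|_*$. We use this without further comment.

**Lemma 1.** *Let $B(h)=R(K_h*f-f)$ and $\bar Q=\mathrm EQ$.*

*a) For $\phi,\psi\in\mathcal S_0$, we have $R(m_\phi)\le Ch^\alpha$, and $h^{-\alpha}\int m_\phi m_\psi f$ converges as $h\to0$.*

*b) For some $\beta>0$, $B\sim\beta h^\alpha$ and $B'\sim\alpha\beta h^\alpha$ as $h\to0$.*

*c) We have $nb^\sigma\to r/(\alpha\beta)$, $|\bar Q-e^{\sigma s}|_*\to0$, $\bar Q(0)=1+O(b)$ and*
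$$nb\,g_n\sim rb^2d^2/(2\sigma). \tag{2}$$

*Proof:* By (D.1), $R(\Delta_tf)\le Ct^\alpha$ for all $t>0$. Also,
$$m_\phi=\int_0^\infty\phi(u)\Delta_{hu}f\,du,\qquad K_h*f-f=\int_0^\infty K(u)\Delta_{hu}f\,du.$$
Minkowski's inequality and dominated convergence give a) and the convergence of $h^{-\alpha}B$. The limit $\beta$ is positive, since $1-\kappa(\omega)\ge c(1-\cos\omega)$ implies $B(h)\ge c'R(\Delta_hf)$.

By a) and the Cauchy–Schwarz inequality, every derivative of $B$ is $O(h^\alpha)$. The Arzelà–Ascoli theorem shows that $t^{-\alpha}B(te^s)\to\beta e^{\alpha s}$ as $t\to0$, locally uniformly with all derivatives. This proves b).

For c), use
$$\mathrm{MISE}=B+\frac r{nh}-\frac{\mathrm EU_N}n,\qquad \mathrm EU_{\dot G}=B'.$$
Here $\mathrm EU_N$ is bounded, and $B$ is bounded away from zero on $[\eta,\infty)$ for each $\eta>0$. Minimisation gives $nb^\sigma\to r/(\alpha\beta)$ and $nb\,\mathrm{MISE}(b)\to r\sigma/\alpha$. The limit of $\bar Q$ and (2) follow. Stationarity at $b$ gives $\bar Q(0)=1-b\,\mathrm EU_{\dot N}/r$. ∎

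Write the Hoeffding decomposition as
$$U_\phi-\mathrm EU_\phi=2(P_n-P)m_\phi+U_\phi^\circ.$$
We need the following consequence of the inequalities of Giné et al. (2000); see also Giné and Nickl (2016, Theorem 3.4.8). For a bounded symmetric canonical kernel $g$ and $p\ge2$,
$$\Big\|\sum_{i\ne j}g(X_i,X_j)\Big\|_p\le C_p\Big\{n\sup_x\big(\mathrm Eg(x,X_1)^2\big)^{1/2}+\sup|g|\Big\}. \tag{3}$$

**Lemma 2.** *For $\phi\in\mathcal S_0$, $p\ge2$ and bounded $h$,*
$$\|nh(P_n-P)m_\phi\|_p+\|nhU_\phi^\circ\|_p\le Cb^{1/2}(1+e^{\sigma s}).$$

*Proof:* By Bernstein's inequality and Lemma 1, the first term is at most $C\{h^{1/2}(nh^\sigma)^{1/2}+h\}$. By (3), the second is at most $C(h^{1/2}+n^{-1})$. Now use $nb^\sigma\asymp1$ and $\sigma>1$. ∎

Since $L=-(G+N/n)$, every minimiser of $\mathrm{CV}_\gamma$ solves
$$\Lambda_0(s)=\lambda,\qquad\text{where }\Lambda_0=Q+hU_{\dot N}/r. \tag{4}$$

**Lemma 3.** *For every $\varepsilon>0$, w.o.p. $|\gamma(\hat h_\gamma/b)^\sigma-1|\le\varepsilon$ for all $\gamma\in[\gamma_0,1]$. Moreover, $\mathrm E\sup_\gamma\hat h_\gamma^{-2}=O(n^{16})$.*

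*Proof:* Suppose $\hat h_\gamma\le t\le n^{-8}$ for some $\gamma$. By (4),
$$\sum_{i\ne j}\{1+(X_i-X_j)^2/t^2\}^{-1}\ge cn.$$
Thus the graph joining observations at distance at most $\sqrt t$ has at least $c'n$ edges. For fixed $k$ and large $n$, it contains a forest with $k$ edges. A given forest occurs with probability at most $(2\sqrt t\sup f)^k$, and there are at most $n^{2k}\le t^{-k/4}$ forests. The event in question therefore has probability at most $C_kt^{k/4}$. This proves the moment bound and excludes $h\le n^{-8}$ w.o.p.

Fix $\delta>0$. By Lemma 1 there is $\eta>0$ such that $|\mathrm E\Lambda_0-e^{\sigma s}|\le\delta(1+e^{\sigma s})$ for $h\le\eta$. Apply Lemma 2 on $O(\log n)$ unit intervals of $s$. W.o.p.,
$$|\Lambda_0-e^{\sigma s}|\le2\delta(1+e^{\sigma s})\qquad\text{for }n^{-8}\le h\le\eta.$$
For small $\delta$, all solutions of (4) in this range satisfy the stated bound.

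Finally, choose $\eta'<\eta$ with $B(\eta')<\inf_{h\ge\eta}B(h)$. For $\phi\in\mathcal S$, Hoeffding's inequality gives $\|U_\phi-\mathrm EU_\phi\|_p\le C/(h\sqrt n)$. This is summable over unit intervals of $\log h$ in the range $h\ge\eta'$. So w.o.p. $\mathrm{CV}_\gamma/\gamma$ is within $n^{-1/3}$ of $B-R(f)$ throughout that range, for all $\gamma$. No minimiser then exceeds $\eta$. ∎

We have $|\ell_i(h)|+\mathrm{ISE}(h)\le C(1+1/h)$. By Lemma 3, for sample sizes $n$ and $n-1$, the expectations of $\mathrm{DCV}(\gamma)$ and $\mathrm{ISE}(\hat h_\gamma)$ may thus be restricted to any event of overwhelming probability. The error is $O(n^{-p})$ for every $p$, uniformly over deterministic and random weights.

**Lemma 4.** *For $\phi,\psi\in\mathcal S_0$, let $A_{\phi,\psi}=h\sum_i\phi_{(i)}\psi_{(i)}$.*

*a) Uniformly on $I$,*
$$\mathrm EA_{\phi,\psi}=R(f)\langle\phi,\psi\rangle+nh\int m_\phi m_\psi f+o(1),\qquad\mathrm{Var}\,A_{\phi,\psi}=O(b).$$

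*b) Assume (D.2) and $\mu_2(\psi)=0$, and take $h=b$. Then $\int m_\phi m_\psi f=o(b^\alpha)$. If $\chi\in\mathcal S_0$ and $Z=nbU_\chi^\circ+\sum_iz_n(X_i)$ has variance $O(b)$, then*
$$\mathrm{Cov}(nbU_\psi,Z)=2bR(f)\langle\psi,\chi\rangle+o(b),$$
$$\mathrm{Cov}(A_{\phi,\psi},Z)=2b\langle\phi*\psi,\chi\rangle\int f^3+o(b).$$

*Proof:* We have
$$A_{\phi,\psi}=\frac n{n-1}U_{\phi\psi}+\frac{n-2}{n-1}\,nhV,$$
where $V$ averages $k(x,y,z)=\phi_h(x-y)\psi_h(x-z)$ over ordered triples of distinct observations. This gives the mean. Also, $\mathrm{Var}\,U_{\phi\psi}=O(1/n)=o(b)$.

A Hoeffding component of $nhV$ in $j$ variables has variance at most $Cn^{2-j}h^2$ times the second moment of the corresponding conditional expectation of $k$. There are four cases.

- For one variable, the conditional expectations are $m_\phi m_\psi$, $\phi_h*(m_\psi f)$ and $\psi_h*(m_\phi f)$. Their second moments are $O(h^\alpha)$, so the variances are $O(b)$.
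- For $(x,y)$ or $(x,z)$, they are $\phi_h(x-y)m_\psi(x)$ and $\psi_h(x-z)m_\phi(x)$. Their second moments are $O(h^{\alpha-1})$, so the variances are $O(1/n)$.
- For $(y,z)$, the conditional expectation is $k_2(y,z)=\int k(x,y,z)f(x)dx$, which is bounded by $C(|\phi|*|\psi|)_h(y-z)$. Its second moment is $O(1/h)$, so the variance is $O(b)$.
- For all three variables, $\mathrm Ek^2=O(h^{-2})$, so the variance is $O(1/n)$.

This proves a). Under the assumptions of b),
$$\int m_\psi^2f=o(h^\alpha),\qquad R\big(\psi_h*(m_\phi f)\big)=o(h^\alpha). \tag{5}$$
If $S_1(1,1)=0$, this holds because the representation in Lemma 1 gives $\int m_\phi^2f=o(h^\alpha)$ for every $\phi\in\mathcal S_0$. If $f''\in L^2$, it holds because $h^{-2}m_\phi\to\mu_2(\phi)f''/2$ and $\psi_h*(f''f)\to0$ in $L^2$.

By (5), $\int m_\phi m_\psi f=o(b^\alpha)$, and the linear components of $nbU_\psi$ and $A_{\phi,\psi}$ have variance $o(b)$. Components of different orders are orthogonal, and $\chi_b(y-z)$ differs from its canonical projection by a uniformly bounded function. Up to $o(b)$, the two covariances are therefore
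$$2b^2\,\mathrm E\{\psi_b(X_1-X_2)\chi_b(X_1-X_2)\}\quad\text{and}\quad2b^2\,\mathrm E\{k_2(X_1,X_2)\chi_b(X_1-X_2)\}.$$
The second equals
$$2b\iint\phi(u)\psi(v)\chi(u-v)\int f(x)f(x-bu)f(x-bv)\,dx\,du\,dv.$$
Continuity of translation in $L^3$ gives the stated expression. The first is treated in the same way in $L^2$. ∎

We record two consequences. Since $A=A_{\dot K,\dot G}-rQU_{\dot K}$, put $\bar A=\mathrm EA_{\dot K,\dot G}-r\bar Q\,\mathrm EU_{\dot K}$. Lemmas 1 and 2 give $|\mathrm EU_{\dot K}|_*\to0$ and
$$\big\|\,|QU_{\dot K}-\bar Q\,\mathrm EU_{\dot K}|_*\big\|_2=o(b^{1/2}). \tag{6}$$
With $a_0=R(f)p_1$ and some constant $a_1$, Lemmas 1 and 4 then give
$$|\bar A-a_0-a_1e^{\sigma s}|_*\to0,\qquad\big\|\,|A-\bar A|_*\big\|_2=O(b^{1/2}). \tag{7}$$
The derivatives converge because those of every order are bounded.

Next, let
$$W=1+b\sum_i\big(|\dot K_{(i)}|_*^2+|\dot N_{(i)}|_*^2\big).$$
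By Sobolev's inequality, $W-1$ is at most a constant times a finite sum of integrals $\int_IA_{\phi,\phi}\,ds$ with $\phi\in\mathcal S_0$. Hence $\|W\|_2=O(1)$. Note also that $|A|_*\le CW$.

The next proposition is the main step. Define
$$D(s)=-\frac{4e^s}{r^2}\Big(\frac A{Q'}\Big)'(s).$$

**Proposition 1.** *On an event $\Omega_n$ of overwhelming probability, $\mathrm{DCV}(1/\lambda)$ is continuously differentiable on $[1,1/\gamma_0]$, and*
$$nb\,\frac{\partial}{\partial\lambda}\mathrm{DCV}(1/\lambda)=w(\lambda)\big\{\lambda-1-bD(s(\lambda))+O(b^2W)\big\}. \tag{8}$$
*Here $s(\lambda)\in I$, and, uniformly in $\lambda$ and on $\Omega_n$,*
$$Q(s(\lambda))=\lambda+O(b),\qquad s(\lambda)\to\frac{\log\lambda}\sigma,\qquad w(\lambda)\to\frac r\sigma\lambda^{-1-1/\sigma}.$$

*Proof:* Let $\Omega_n$ be the event that:

1. all the bandwidths $\hat h_\gamma$ and $\hat h_{\gamma,-i}$ correspond to points of $I$;
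2. $|Q-\bar Q|_*\le b^{1/3}$;
3. $\max_i(|\dot K_{(i)}|_*+|\dot N_{(i)}|_*)\le C$.

The first two conditions hold w.o.p. by Lemmas 3 and 2. In the third, the summands and their derivatives are dominated on $I$ by $C'b^{-1}\{1+(X_i-X_j)^2/b^2\}^{-1}$, whose conditional mean given $X_i$ is bounded. For large $C$, Bernstein's inequality bounds the failure probability by $ne^{-cnb}$.

Put $H=G+N/(n-1)$ and $J=K+N/(n-1)$. Deleting $X_i$ changes $U_\phi$ into
$$U_\phi-\frac2{n-2}(\phi_{(i)}-U_\phi).$$
For the reduced sample, (4) therefore reads $\Lambda-e_i=\lambda$, where
$$\Lambda=\frac{(n-1)h}rU_{\dot H},\qquad e_i=\frac{2(n-1)h}{(n-2)r}(\dot H_{(i)}-U_{\dot H}).$$
The same deletion formula gives
$$\ell_i=\frac r{(n-1)h}-U_H-2(J_{(i)}-U_J),$$
and so
$$\ell_i'=\frac{r(\Lambda-1)}{(n-1)h}+2(\dot J_{(i)}-U_{\dot J}). \tag{9}$$

On $\Omega_n$, the norms $|\Lambda-Q|_*$, $|\Lambda_0-Q|_*$ and $\max_i|e_i|_*$ are $O(b)$. Thus $\Lambda$, $\Lambda_0$ and $\Lambda-e_i$ are close to $e^{\sigma s}$ in $C^3(I)$. They take the value $\lambda$ at unique points $s$, $s_0$ and $s_i$ of $I$, which depend smoothly on $\lambda$. Moreover, $\hat h_\gamma=be^{s_0}$, $\hat h_{\gamma,-i}=be^{s_i}$ and
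$$s_i-s=e_i(s)/\Lambda'(s)+O(|e_i|_*^2).$$
With $v_i=\ell_i'/\Lambda'$, Taylor's formula gives
$$\frac\partial{\partial\lambda}\ell_i(s_i)=\frac{v_i}{1-e_i'/\Lambda'}(s_i)=v_i(s)+\frac{(v_ie_i)'(s)}{\Lambda'(s)}+O(|\ell_i'|_*|e_i|_*^2). \tag{10}$$

We average the three terms over $i$. By (9), the first has average exactly $r(\lambda-1)/\{(n-1)h\Lambda'\}$. For the second, (9) and $\sum_ie_i=0$ give, in $C^1(I)$,
$$\frac1n\sum_i\ell_i'e_i=\frac4{nr}\{A+O(W/n)\}.$$
For the third, use
$$\frac1n\sum_i|\ell_i'|_*^2\le\frac{CW}{nb},\qquad\frac1n\sum_i|e_i|_*^2\le\frac{CbW}n,\qquad\max_i|e_i|_*\le Cb.$$
By the Cauchy–Schwarz inequality its average is $O(bW/n)$.

Finally, $(A/\Lambda')'=(A/Q')'+O(bW)$. Multiplying the average of (10) by $nb$ gives (8), with $w=nre^{-s}/\{(n-1)\Lambda'(s)\}$. ∎

Let $\bar D$ be defined as $D$, with $\bar A$ and $\bar Q$ in place of $A$ and $Q$. By (7), $\bar A/\bar Q'$ tends to $(a_0e^{-\sigma s}+a_1)/\sigma$. Differentiation removes $a_1$, which explains why $c_K$ does not depend on the singularities of $f$. Since $d=4a_0/r^2$, we obtain
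$$\bar D\to de^{-\alpha s}\ \text{ in }C^1(I),\qquad\big\|1_{\Omega_n}|D-\bar D|_{C^1(I)}\big\|_2=O(b^{1/2}). \tag{11}$$

**Proof of Theorem 1:** As $X_i$ is independent of the reduced sample,
$$\mathrm E\,\mathrm{DCV}(\gamma)=\mathcal R_{n-1}(\gamma)-R(f).$$
Integrate (8), take expectations on $\Omega_n$ and use (11). Uniformly in $\lambda$,
$$\begin{aligned}
&nb\{\mathcal R_{n-1}(1/\lambda)-\mathcal R_{n-1}(1)\}\\
&\quad=\frac r\sigma\int_1^\lambda u^{-1-1/\sigma}\big\{(1+o(1))(u-1)-(1+o(1))bd\,u^{-\alpha/\sigma}\big\}du+o(b^2).
\end{aligned}$$
Put $\lambda=1+xbd$. Uniformly for bounded $x$, the right side is
$$\frac{rb^2d^2}{2\sigma}(x^2-2x+o(1)).$$
On the whole range it is at least $b^2(cx^2-Cx-o(1))$, which is positive for large $x$. Since $n^{-2}=o(g_n)$, the optimal weight has $x\to1$. Now use (2) and replace $n-1$ by $n$, which changes $b$ and $g_n$ by factors tending to one. ∎

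**Proof of Theorem 2:** Put $\hat\lambda=1/\hat\gamma$ and $\hat s=s(\hat\lambda)$, and let $\Pi$ be the projection on $[1,1/\gamma_0]$. On $\Omega_n$ we have $|D|\le CW$. The first-order condition for a minimum, interior or not, and Proposition 1 give
$$\hat\lambda=\Pi\{1+bD(\hat s)+O(b^2W)\},\qquad Q(\hat s)=1+O(bW). \tag{12}$$

Let $Q_j$ and $A_j$ denote the $j$-th derivatives of $Q-\bar Q$ and $A-\bar A$ at $s=0$. Since $\bar Q(0)=1+O(b)$, (12) implies
$$|\hat s|\le C(|Q_0|+bW)\ \text{ on }\Omega_n,\qquad\hat s=-Q_0/\sigma+o_p(b^{1/2}). \tag{13}$$
Set $\lambda_n=1+b\bar D(0)$ and $\xi=(\hat\lambda-\lambda_n)/b$. The projection is a contraction that fixes $\lambda_n$, so on $\Omega_n$
$$|\xi|\le|D(\hat s)-\bar D(0)|+CbW.$$
By (11) and (13), $\|\xi1_{\Omega_n}\|_2=O(b^{1/2})$. Hence $(\hat\lambda-1)/b\to d$ in probability. With Theorem 1, this proves the first assertion.

For the second, let $F(s)=nb\,\mathrm{ISE}(be^s)$. Direct differentiation gives
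$$F'=e^{-s}\{-r-(n-1)hU_{\dot N}+2nh\,P_nm_{\dot K}\},\qquad\mathrm EF'=re^{-s}(\mathrm E\Lambda_0-1). \tag{14}$$
Thus $\mathrm EF'(0)=0$ and $\mathrm EF''(0)\to r\sigma$. By Lemma 2, $|F'-\mathrm EF'|_*$ is $O(b^{1/2})$ in every $L^p$. We may add the condition $|F'-\mathrm EF'|_*\le1$ to $\Omega_n$.

On that event $\Phi(\lambda)=F(s_0(\lambda))$ has a bounded second derivative. Its first derivative at $\lambda_n$ is
$$T=\frac{F'(s_0(\lambda_n))}{\Lambda_0'(s_0(\lambda_n))}.$$
As in (13), $|s_0(\lambda_n)|\le C(|Q_0|+b)$ and $s_0(\lambda_n)=-Q_0/\sigma+o_p(b^{1/2})$. With $Y=F'(0)-rQ_0$, it follows that
$$\|T1_{\Omega_n}\|_4=O(b^{1/2}),\qquad T=Y/\sigma+o_p(b^{1/2}). \tag{15}$$
Taylor's formula for $\Phi$ gives
$$nb\{\mathcal R_n(\hat\gamma)-\mathcal R_n(1/\lambda_n)\}=b\,\mathrm E(\xi T1_{\Omega_n})+O(b^3). \tag{16}$$
The right side is $O(b^2)$. Theorem 1 gives $\mathcal R_n(1/\lambda_n)=\mathcal R_n(\gamma^*)+o(g_n)$, and (2) completes the proof. ∎

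**Proof of Theorem 3:** By Lemma 4 b), $a_1=0$. Hence $(\bar A,\bar A',\bar Q',\bar Q'')$ at $s=0$ tends to $(a_0,0,\sigma,\sigma^2)$. With probability tending to one the projection in (12) is inactive. By (11) and (13),
$$\xi=D(0)-\bar D(0)+\alpha dQ_0/\sigma+o_p(b^{1/2}).$$
Linearising $D(0)=4r^{-2}\{AQ''/(Q')^2-A'/Q'\}(0)$ gives $\xi=\xi_1+o_p(b^{1/2})$, where
$$\xi_1=d\Big\{\frac\alpha\sigma Q_0-\frac2\sigma Q_1+\frac1{\sigma^2}Q_2+\frac{A_0-A_1/\sigma}{a_0}\Big\}.$$
By Hölder's inequality, $b^{-1}\xi T1_{\Omega_n}$ and $b^{-1}\xi_1Y/\sigma$ are bounded in $L^{4/3}$. By (15), their difference tends to zero in probability. Therefore
$$\mathrm E(\xi T1_{\Omega_n})=\sigma^{-1}\mathrm E(\xi_1Y)+o(b). \tag{17}$$

By (14) and $\dot N+\dot G=2\dot K$, the variable $Y$ is the sum of $-2nbU^\circ_{\dot K}$, a centred linear statistic of variance $O(b)$, and the negligible term $bU^\circ_{\dot N}$. We apply Lemma 4 b) to the derivatives
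$$(hU_\psi)'=hU_{\psi-\dot\psi},\qquad A_{\phi,\psi}'=A_{\phi,\psi}-A_{\dot\phi,\psi}-A_{\phi,\dot\psi}.$$
Its moment condition holds because $\mu_2(G)=0$ and $\mu_2(\dot\psi)=-2\mu_2(\psi)$. We also have
$$\langle\psi-\dot\psi,\chi\rangle=\langle\psi,\dot\chi\rangle,\qquad(\phi*\psi)^{\displaystyle\cdot}=\dot\phi*\psi+\phi*\dot\psi.$$
Using (6) to replace $A$ by $A_{\dot K,\dot G}$, we obtain
$$\mathrm E(Q_jY)=-\frac{4bR(f)}r\,p_{j+1}+o(b),\qquad j=0,1,2,$$
$$\mathrm E(A_jY)=-4b\,q_{j+1}\int f^3+o(b),\qquad j=0,1.$$
By (17), the right side of (16) is thus
$$-\frac{4b^2d}\sigma\Big\{\frac{R(f)}r\Big(\frac{\alpha p_1}\sigma-\frac{2p_2}\sigma+\frac{p_3}{\sigma^2}\Big)+\frac{\int f^3}{R(f)p_1}\Big(q_1-\frac{q_2}\sigma\Big)\Big\}+o(b^2).$$
Divide by (2) and use $d=4R(f)p_1/r^2$. With $\Theta$ as in (1), this gives
$$\mathcal R_n(1/\lambda_n)-\mathcal R_n(\hat\gamma)=(\Theta-1+o(1))g_n.$$
By Theorem 1, $\mathcal R_n(1)-\mathcal R_n(1/\lambda_n)\sim g_n$, and the result follows. ∎

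**Proof of Theorem 4:** The last two proofs use the definition of $\hat\gamma$ only through (12). On $\Omega_n$ we have $1/\check\gamma=\Pi\{1+bD(s_0(1))\}$ and $Q(s_0(1))=1+O(b)$. So (12) holds for $1/\check\gamma$, with $\hat s=s_0(1)$. ∎

## References

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* 160(3), 1–106.

Bates, S., Hastie, T., Tibshirani, R. (2024). Cross-validation: what does it estimate and how well does it do it? *J. Amer. Statist. Assoc.* 119, 1434–1445.

Bowman, A.W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* 71, 353–360.

Cauchois, M., Ali, A., Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353.

Giné, E., Latała, R., Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Boston: Birkhäuser.

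Giné, E., Nickl, R. (2016). *Mathematical foundations of infinite-dimensional statistical models*. Cambridge University Press.

Hall, P., Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. Ser. B* 54, 475–530.

Hall, P., Marron, J.S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.

Hart, J.D. (1985). On the choice of a truncation point in Fourier series density estimation. *J. Stat. Comput. Simul.* 21, 95–116.

Lacour, C., Massart, P., Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* 79, 298–335.

Lerasle, M., Magalhães, N., Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*, 425–460. Cham: Birkhäuser.

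Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9, 65–78.

Saumard, A., Navarro, F. (2021). Finite sample improvement of Akaike's information criterion. *IEEE Trans. Inform. Theory* 67, 6328–6343.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. Ser. B* 36, 111–147.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* 39, 44–47.

Tenreiro, C. (2015). A weighted least-squares cross-validation bandwidth selector for kernel density estimation. Preprint 15–26, Departamento de Matemática, Universidade de Coimbra.

Tibshirani, R.J., Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114, 697–712.
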